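# A short proof of the global convergence of the scaled BFGS method with two parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrei's scaled BFGS method multiplies the first two terms of the BFGS update by a positive parameter $\delta_k$ and the third by a positive parameter $\gamma_k$. A short, self-contained proof of its convergence theorem is given: if the objective is continuously differentiable and bounded below, the steps satisfy the Wolfe conditions, and $\gamma_k$ is bounded away from zero, then $\liminf\|g_k\|=0$. The proof follows a single bounded quantity, which would tend to infinity if the gradients stayed away from zero. The original proof also uses bounds on $\delta_k$ and on its products. Here only the positivity of $\delta_k$ is needed, and this is automatic for the usual initial matrix $B_0=I$. A smooth example in two variables, with bounded level sets, shows that the hypothesis on $\gamma_k$ cannot be omitted.

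**Keywords:** Unconstrained optimization · Scaled BFGS method · Wolfe line search · Global convergence

**Mathematics Subject Classification (2020)** 65K05 · 90C30 · 90C53

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is continuously differentiable, and write $g_k=\nabla f(x_k)$. A quasi-Newton method keeps a symmetric positive definite matrix $B_k$ and takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k. \tag{1.2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For fixed $0<\sigma<\rho<1$, the stepsize $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\sigma g_k^Ts_k, \tag{1.3}$$

$$g_{k+1}^Ts_k\ge\rho\, g_k^Ts_k. \tag{1.4}$$

The convergence theory of the BFGS method rests on the trace and the determinant of $B_k$. Powell [14] introduced this technique for convex functions. He summed the trace recursion, multiplied the determinant recursion, and compared the two by the arithmetic–geometric mean inequality. Li and Fukushima [8] applied it to a modified update for nonconvex problems, and Gao and Goldfarb [7] extended it to block updates. Byrd and Nocedal [3] combined the two recursions in the function $\operatorname{tr}B-\ln\det B$. Without convexity the standard method can fail, as shown by Powell [15], Dai [5], Mascarenhas [9] and Diao [6].

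Oren and Luenberger [12] scaled the first two terms of the update, and Nocedal and Yuan [11] analyzed the resulting method. Cheng and Li [4] and Andrei [2] scaled the third term. In [1], Andrei combined both scalings and obtained $\liminf\|g_k\|=0$ without convexity [1, Theorem 5.1].

That theorem assumes a bounded level set and bounds on the scaling parameters, in particular $\gamma_k\ge m>0$. These bounds are not repeated in its displayed statement, but they appear in [1, Proposition 5.3] and in the paragraph following the proof. The proof, the only one known to us, follows Powell's scheme. It expands the trace over all previous iterations, bounds the product of the stepsizes from below, and applies the mean inequality three times. It also needs uniform upper and lower bounds on the products $\delta_k\delta_{k-1}\cdots\delta_j$ [1, Proposition 5.1]. These are inferred from the informal assertion that each $\delta_k$ is near $1$, which does not control long products.

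The proof given here removes all these steps by two observations.

- The positivity of Andrei's $\delta_k$ already says that $\|B_ks_k\|^2/s_k^TB_ks_k<n$ at *every* iteration. Powell's scheme has to work to bound this quotient on average.
- The quantity $\det B_k/(1+\operatorname{tr}B_k)^{n-1}$ is less than $n$, and $\delta_k$ cancels from the lower bound on its growth.

The use of the trace and the determinant is due to Powell, and the idea of following one function of both is due to Byrd and Nocedal.

Sections 2 and 3 describe the update and the parameters. Section 4 proves the theorem, for $f$ bounded below, $\delta_k>0$ and $\gamma_k\ge m>0$. Section 5, which the proof does not use, shows that the theorem is false if the last hypothesis is deleted.

## 2. The scaled BFGS update with two parameters

We assume $n\ge2$; for $n=1$ see Remark 4.2. Given positive numbers $\delta_k$ and $\gamma_k$, the update of [1] is

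$$B_{k+1}=\delta_k\left[B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right]+\gamma_k\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.1}$$

The following facts are standard (for the determinant of the unscaled update see Pearson [13]). We include a proof to keep the paper self-contained.

**Proposition 2.1.** *Let $B_k$ be symmetric positive definite, and let $y_k^Ts_k$, $\delta_k$, $\gamma_k$ be positive. Then $B_{k+1}$ is symmetric positive definite and*

$$\det B_{k+1}=\delta_k^{\,n-1}\gamma_k\frac{y_k^Ts_k}{s_k^TB_ks_k}\det B_k. \tag{2.2}$$

*Proof* Let $P$ be the bracket in (2.1), so that $Ps_k=0$. Let the columns of $W$ be a basis of $y_k^\perp$. The matrix $Z=[s_k,\,W]$ is nonsingular because $y_k^Ts_k\ne0$, and

$$Z^TB_{k+1}Z=\begin{pmatrix}\gamma_ky_k^Ts_k&0\\0&\delta_kS\end{pmatrix},\qquad S=W^TPW.$$

Here $S$ is the Schur complement of the entry $s_k^TB_ks_k$ in $Z^TB_kZ$. Hence $S$ is positive definite and $\det(Z^TB_kZ)=(s_k^TB_ks_k)\det S$. Both claims follow. ■

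If $g_k^Ts_k<0$, then (1.4) gives

$$y_k^Ts_k\ge(1-\rho)(-g_k^Ts_k)>0. \tag{2.3}$$

By induction, all the matrices $B_k$ of the following algorithm are therefore positive definite.

---

**Algorithm DSBFGS** [1]

1. Take $x_0$ and a symmetric positive definite $B_0$. Put $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop. Otherwise take $x_{k+1}=x_k+\alpha_kd_k$, with $\alpha_k>0$ satisfying (1.3) and (1.4).
3. Form $B_{k+1}$ by (2.1), with the positive parameters of Section 3.
4. Put $d_{k+1}=-B_{k+1}^{-1}g_{k+1}$, increase $k$ by one, and return to step 2.

---

Note that (1.2) holds for all $k\ge1$, and also for $k=0$ when $B_0=I$.

## 3. Selection of the scaling parameters

The parameters chosen in [1, (3.10) and (4.2)] are

$$\gamma_k=\min\left\{\frac{y_k^Ts_k}{\|y_k\|^2+|s_k^Tg_{k+1}|},\,1\right\},\qquad \delta_k=\frac{n-u_k}{n-v_k}, \tag{3.1}$$

where

$$u_k=\gamma_k\frac{\|y_k\|^2}{y_k^Ts_k},\qquad v_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}.$$

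Clearly $0<u_k\le1$. Also $0<\lambda_{\min}(B_k)\le v_k\le\lambda_{\max}(B_k)$, since $v_k$ is the Rayleigh quotient of $B_k$ at $B_k^{1/2}s_k$. Taking traces in (2.1) gives

$$\operatorname{tr}B_{k+1}=\delta_k(\operatorname{tr}B_k-v_k)+u_k. \tag{3.2}$$

The method requires $\delta_k$ to be defined and positive. Its numerator is at least $n-1>0$, so this requirement means $v_k<n$, and then $\delta_k\ge(n-1)/n$. Thus every run of the method satisfies

$$v_k<n,\qquad \delta_k\ge\tfrac12. \tag{3.3}$$

**Remark 3.1.** If $\operatorname{tr}B_0\le n$, in particular if $B_0=I$, the requirement holds automatically. Indeed, $\operatorname{tr}B_k\le n$ implies $v_k\le\lambda_{\max}(B_k)<n$, so $\delta_k>0$. Then (3.2) gives $\operatorname{tr}B_{k+1}\le\delta_k(n-v_k)+u_k=n$.

## 4. Convergence analysis

**Theorem 4.1.** *Let $f$ be continuously differentiable and bounded below. Let $\{x_k\}$ be an infinite sequence generated by DSBFGS from any symmetric positive definite $B_0$, with the parameters (3.1) positive. If $\gamma_k\ge m>0$ for all $k$, then*

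$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Let $k\ge1$. From $B_ks_k=-\alpha_kg_k$ and $v_k<n$ we have

$$-g_k^Ts_k=\frac{s_k^TB_ks_k}{\alpha_k}=\frac{\alpha_k\|g_k\|^2}{v_k}>\frac{\alpha_k\|g_k\|^2}{n}. \tag{4.1}$$

Since $f$ is bounded below, (1.3) forces $g_k^Ts_k\to0$. Hence $\alpha_k\|g_k\|^2\to0$.

Every eigenvalue of $B_k$ is less than $1+\operatorname{tr}B_k$, so

$$\Phi_k:=\frac{\det B_k}{(1+\operatorname{tr}B_k)^{n-1}}\le\lambda_{\min}(B_k)\le v_k<n. \tag{4.2}$$

By (2.2), (2.3) and the first equality in (4.1),

$$\det B_{k+1}\ge\delta_k^{\,n-1}\,\frac{m(1-\rho)}{\alpha_k}\,\det B_k. \tag{4.3}$$

By (3.2), $u_k\le1$ and $\delta_k\ge\frac12$,

$$1+\operatorname{tr}B_{k+1}\le2+\delta_k\operatorname{tr}B_k\le4\delta_k(1+\operatorname{tr}B_k).$$

Divide (4.3) by the $(n-1)$-th power of this inequality. The parameter $\delta_k$ cancels, leaving

$$\Phi_{k+1}\ge\frac{m(1-\rho)}{4^{n-1}\alpha_k}\,\Phi_k. \tag{4.4}$$

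If $\liminf\|g_k\|>0$, then $\alpha_k\to0$. So the positive number $\Phi_k$ eventually at least doubles at each iteration, which contradicts (4.2). ■

A continuous function with a bounded level set $\{x:f(x)\le f(x_0)\}$ is bounded below. Theorem 4.1 therefore contains [1, Theorem 5.1] with the hypotheses under which it is given there. It needs neither the bounded level set nor any assumed bound on $\delta_k$ or its products.

**Remark 4.1.** For $B_0=I$ even $\Phi_k$ is unnecessary. The trace is at most $n$, so $\det B_k\le1$, whereas (4.3) would send $\det B_k$ to infinity if $\alpha_k\to0$.

The same inequalities give a rate in this case. Since $\delta_k^{n-1}\ge(1-1/n)^{n-1}>1/e$, (4.3) shows that the geometric mean of $\alpha_0,\dots,\alpha_{k-1}$ is at least $m(1-\rho)/e$. So is their arithmetic mean. Summing (1.3) and using (4.1), we obtain

$$\min_{0\le i<k}\|g_i\|^2\le\frac{e\,n\,(f(x_0)-\inf f)}{\sigma\, m\,(1-\rho)\,k}.$$

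**Remark 4.2.** For $n=1$ the bracket in (2.1) vanishes, so $\delta_k$ plays no role and $B_{k+1}=u_k\le1$. The proof applies with $\Phi_k=B_k=v_k\le1$ for $k\ge1$, with non-strict inequalities in (4.1) and (4.2) and without the trace estimate.

**Remark 4.3.** The hypothesis on $\gamma_k$ holds automatically if $f$ is convex with an $L$-Lipschitz gradient on $\mathbb R^n$. In that case $\|y_k\|^2\le L\,y_k^Ts_k$ [10, Theorem 2.1.5]. Moreover, (2.3) gives $|s_k^Tg_{k+1}|=|y_k^Ts_k+g_k^Ts_k|\le y_k^Ts_k/(1-\rho)$. One may thus take $m=(L+1/(1-\rho))^{-1}$.

## 5. An example without the lower bound on $\gamma_k$

We now show that Theorem 4.1 cannot be strengthened by deleting the hypothesis $\gamma_k\ge m$. The mechanism is that of Powell [15] and Dai [5]. In the plane, conjugacy determines the next search direction, and the iterates can oscillate near a line to which the gradients are almost normal. Diao [6] used the same conjugacy property to obtain failure for all Wolfe constants, with unbounded iterates. Since [1] assumes a bounded level set, we give an example with that property.

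**Proposition 5.1.** *There are a function $f\in C^\infty(\mathbb R^2)$, with bounded level sets and Lipschitz gradient, and a run of DSBFGS on $f$ with $B_0=I$, such that the steps satisfy (1.3) and (1.4) for all $0<\sigma<\rho<1$, and*

$$\delta_k=1\ \text{ and }\ \|g_k\|\ge2\ \text{ for all }k,\qquad\gamma_k\to0.$$

*Proof* We prescribe the steps and the gradients, check that the algorithm produces them, and then construct $f$.

*The data.* For $k=2j$ or $k=2j+1$, write $t=(-3/4)^j$. Define $w_k$ and $g_k$ by the following table; its last two columns are consequences.

| $k$ | $w_k$ | $g_k$ | $y_k$ | $g_k^Tw_k$ |
|---|---|---|---|---|
| $0$ | $(1,-2)$ | $-\frac{42}{19}(1,-2)$ | $\frac{30}{19}(9,1)$ | $-\frac{210}{19}$ |
| $2j\ge2$ | $(1,-2t)$ | $(-24t,\,2)$ | $(36t,\,4)$ | $-28t$ |
| $2j+1$ | $(1,-9t)$ | $(12t,\,6)$ | $(6t,\,-4)$ | $-42t$ |

Put

$$\xi_k=-\cos\frac{k\pi}2+\frac1{k+4},\qquad s_k=(\xi_{k+1}-\xi_k)\,w_k.$$

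The factor $\xi_{k+1}-\xi_k$ has the sign of $t$ and absolute value at most $21/20$. Using $g_{2j+2}=(18t,2)$ and $w_{2j+2}=(1,3t/2)$, we read off

$$g_k^Ts_k<0,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0. \tag{5.1}$$

Furthermore,

$$y_k^Ts_k=-g_k^Ts_k\le45|t|<48|t|\le36t^2+16\le\|y_k\|^2.$$

Thus (3.1) gives $\gamma_k=y_k^Ts_k/\|y_k\|^2\to0$ and $u_k=1$.

*The matrices.* We claim that

$$\operatorname{tr}B_k=2,\qquad B_ks_k=\frac{g_k^Ts_k}{\|g_k\|^2}\,g_k. \tag{5.2}$$

This is clear for $k=0$. If it holds for $k$, then $v_k=1$ and so $\delta_k=1$. The bracket in (2.1) is then a symmetric $2\times2$ matrix of trace $1$ that annihilates $s_k$. It is therefore the orthogonal projection onto $s_k^\perp$, which is spanned by $g_{k+1}$. Hence

$$B_{k+1}=\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}+\frac{y_ky_k^T}{\|y_k\|^2},$$

and (5.2) for $k+1$ follows from $y_k^Ts_{k+1}=0$. In particular, every $s_k$ is a positive multiple of $-B_k^{-1}g_k$.

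*The function.* Let $s_i^{(2)}$ be the second coordinate of $s_i$, and put

$$z_k=-\sum_{i\ge k}s_i^{(2)},\qquad x_k=(\xi_k,z_k),\qquad f_k=-\sum_{i\ge k}g_i^Ts_i.$$

Then $x_{k+1}-x_k=s_k$ and $f_{k+1}=f_k+g_k^Ts_k$. Together with (5.1), this gives both Wolfe conditions for any $f$ with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. It remains to find such a function.

Take a smooth $c$ with $c(\xi)=6$ for $|\xi|\le\frac13$ and $c(\xi)=2$ for $|\xi|\ge\frac23$. Let $F(\xi,z)=c(\xi)z$. Then $\nabla F(x_k)$ is $(0,6)$ for odd $k$ and $(0,2)$ for even $k$. So the residuals

$$a_k=f_k-F(x_k),\qquad b_k=g_k-\nabla F(x_k)$$

are $O((3/4)^{k/2})$. For $l\ne k$ we have

$$\|x_l-x_k\|\ge|\xi_l-\xi_k|\ge r_k:=\frac1{(k+4)(k+5)}.$$

Let $\chi$ be smooth, equal to $1$ near the origin, and zero outside the disc of radius $\frac12$. Define

$$\tilde f(x)=F(x)+\sum_{k\ge0}\chi\!\left(\frac{x-x_k}{r_k}\right)\bigl(a_k+b_k^T(x-x_k)\bigr).$$

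The derivatives of order $p$ of the $k$-th term are uniformly $O(r_k^{-p}(3/4)^{k/2})$, which is summable for every $p$. Hence $\tilde f\in C^\infty$, and the series may be differentiated term by term. The $k$-th term vanishes near each $x_l$ with $l\ne k$, so $\tilde f(x_k)=f_k$ and $\nabla\tilde f(x_k)=g_k$.

Finally, the sequence $\{x_k\}$ is bounded. Take a smooth, compactly supported $\psi$ equal to $1$ on an open disc containing it, and put $f=\psi\tilde f+(1-\psi)\|x\|^2$. This function has the prescribed values and gradients, bounded level sets and a bounded Hessian. ■

The example concerns steps allowed by the Wolfe conditions, which is all that DSBFGS specifies. It makes no claim about a particular line search routine.

## 6. Conclusions

For objectives bounded below, with Wolfe steps, $\delta_k>0$ and $\gamma_k\ge m>0$, the convergence theorem of [1] reduces to the two inequalities (4.2) and (4.4). The bounds on $\delta_k$ and on its products used in the original proof are unnecessary. The lower bound on $\gamma_k$ is a real restriction. It holds for convex functions with Lipschitz gradient, but without it the method can fail on a smooth function of two variables with bounded level sets.
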